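\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\codim}{codim}

\begin{document}

\title{Sharp bounds on the constraints needed for independence in Chain Event Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quotation}
\noindent{\bf Abstract: }By the separation theorem of Thwaites and Smith, independence in a Chain Event Graph (CEG) with
unconstrained positive edge-probabilities requires a cut-vertex. This fails once the probabilities are constrained, and we determine
how many constraints the failure takes. Suppose that the smallest separator of two cut-variables has $\kappa\ge2$ elements. Then
making the variables independent costs at least $2\kappa-3$ degrees of freedom. If the variables distinguish all the edges leaving
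their cuts, and the constraints come from a colouring in which no route meets a stage twice, the cost is at least
$\kappa\lceil\log_2\kappa\rceil-2^{\lceil\log_2\kappa\rceil}+1$. Both bounds are attained for every $\kappa$, and both have sharp
extensions to independence given a variable with $r$ states. We also show that if such a colouring costs $c$ degrees of freedom and
makes two position variables independent, then a set of at most $c+1$ positions takes the place of the cut-vertex. This number too is
best possible.
\end{quotation}

\section{Introduction}

The d-separation theorem~\cite{VP} describes the independence statements shared by all the distributions of a Bayesian Network.
Other statements hold only on a null set of parameters~\cite{Meek}. But a modeller who declares two probabilities equal has chosen
to work inside a null set, and so needs more precise information. How many such declarations can be made before the graph becomes a
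poor guide to dependence?

The question is pressing for Chain Event Graphs (CEGs)~\cite{SA}, whose colours are declarations of exactly this kind. Thwaites and
Smith~\cite{TS} proved a separation theorem for {\em simple} CEGs, which have no colours or other constraints: two position variables
are independent precisely when there is a suitably placed cut-vertex. The first question in their closing discussion is whether the
cut-vertex remains necessary under constraints such as the equality of two edge-probabilities. They observe that it does not, mention
preliminary work~\cite{TS11}, and leave a fuller analysis open.

We give a quantitative answer. Let $\kappa$ be the size of the smallest separator of two cut-variables, so that a cut-vertex between
them gives $\kappa=1$. For $\kappa\ge2$ we show that the least number of constraints which can make such variables independent is
exactly $2\kappa-3$. Colours are less economical. For cut-variables which distinguish all their edges, and colourings which never
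repeat a stage along a route, the least number is exactly $\sum_{i\le\kappa}\lceil\log_2 i\rceil$, which is about
$\kappa\log_2\kappa$. The lower bounds hold in graphs of any size and shape. They say how much of the separation theorem survives a
given number of constraints, and the matching examples show that no smaller separator can be guaranteed.

Earlier work on independence in coloured CEGs is concerned with recognising it. Smith and Anderson~\cite{SA} give sufficient
conditions, and Wilkerson~\cite{Wilk} proposes a criterion based on an ancestral graph. (We have not been able to consult the texts
of~\cite{TS11,Wilk}.) Our first bound is at heart a statement about matrices of path sums in an acyclic graph. The generic rank of
such a matrix is the size of a smallest separator~\cite{Lind}, a fact which also underlies trek separation~\cite{STD}. Pepin
Lehalleur and Rim\'anyi~\cite{LR} compute the codimension of the set where the rank drops when the graph consists of completely
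connected layers and the weights have arbitrary sign. We find the least possible codimension over all acyclic graphs with positive
weights. Our proofs also adapt ideas from the study of message passing circuits~\cite{HCZ}, gossip algorithms~\cite{Shi} and factored
spaces~\cite{FSM}, which we point out as they arise.

Section~2 introduces CEGs, constraints and separators with the help of a small example. Section~3 contains the theorems and the
constructions, and Section~4 some remaining questions. The lower bounds are proved in the appendix.

\section{Chain Event Graphs}

\subsection{Positions, stages and constraints}

We follow the terminology of~\cite{TS}. The graph $\C$ of a CEG is a finite acyclic directed graph, possibly with parallel edges,
having a single root $w_0$ and a single sink $w_\infty$. The vertices other than $w_\infty$ are {\em positions}, and we assume that
at least two edges leave each of them. A {\em route} is a directed path from $w_0$ to $w_\infty$. We write $w\prec w'$ if $w$ comes
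before $w'$ on some route, and $w\preceq w'$ if also $w=w'$ is allowed.

Every edge $e$ has a probability $\pi_e>0$, and these sum to one at each position. The probability of a route $\lambda$ is
$p(\lambda)=\prod_{e\in\lambda}\pi_e$. The set $\Pi$ of all such vectors $\pi$ is the model of the simple CEG (sCEG) on $\C$.

\begin{defn}
{\bf Constraints.} A {\em submodel} is a non-empty semialgebraic set $\Pi'\subseteq\Pi$, that is, one described by finitely many
polynomial equations and inequalities. Its {\em number of constraints} is $c=\dim\Pi-\dim\Pi'$.
\end{defn}

So $c$ counts lost degrees of freedom. A consistent system of $n$ linear equations, for instance $n$ equalities between
edge-probabilities, has $c\le n$. An independence statement holds in a submodel if it holds for every $\pi\in\Pi'$.

\begin{defn}
{\bf Colouring.} A {\em colouring} partitions the positions into {\em stages}. A stage $s$ has its own $m_s$ colours, and every
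position in $s$ has $m_s$ emanating edges, one of each colour. The associated submodel consists of all $\pi$ which give equal
probabilities to edges of the same colour. The colouring is {\em square-free}~{\rm\cite{GS}} if no route passes through two positions
of the same stage.
\end{defn}

A position alone in its stage is called {\em uncoloured}. The number of constraints of a colouring is
\begin{equation}\label{count}
c=\sum_s(|s|-1)(m_s-1).
\end{equation}

\subsection{Cut-variables and separators}

The {\em position variable} $X(w)$ records the edge by which a route leaves $w$, and is zero if the route avoids $w$. A {\em position
cut} is a set $W$ of positions which every route meets exactly once. We allow $W=\{w_0\}$. A {\em cut-variable} on $W$ is any function
of the edge by which the route leaves $W$. We call it {\em full} if different edges give different values, so that it is equivalent
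to the vector $(X(w):w\in W)$.

For a non-empty set $\Lambda$ of routes, let $\C_\Lambda$ be the subgraph formed by their union. The event $\Lambda$ is {\em
intrinsic} if every route of $\C_\Lambda$ belongs to $\Lambda$. The set of all routes is one example.

From now on $\Lambda$ is intrinsic, and $X$ and $Y$ are cut-variables on position cuts $W_a$ and $W_b$, where every route meets $W_a$
strictly before $W_b$. A position of $\C_\Lambda$ is {\em intermediate} if it comes after $W_a$ and no later than $W_b$. This does not
depend on the route taken through the position, since otherwise two routes could be spliced into one which misses a cut or meets it
twice.

Form a graph $G$ whose vertices are the intermediate positions, the values of $X$ and (separately) the values of $Y$. Its edges are
those edges of $\C_\Lambda$ which leave $W_a$ or an intermediate position. An edge leaving $W_a$ is made to start at its value of $X$,
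and an edge leaving $W_b$ is made to end at its value of $Y$.

\begin{defn}
{\bf Width.} A {\em separator} of $X$ and $Y$ given $\Lambda$ is a set of vertices of $G$ meeting every directed path from a value of
$X$ to a value of $Y$. The {\em width} $\kappa$ is the least size of a separator.
\end{defn}

Thus $\kappa=1$ if and only if one of the variables is constant on $\Lambda$, or some intermediate position is a {\em cut-vertex} of
$\C_\Lambda$, meaning that it lies on all its routes. By Menger's theorem~\cite{Menger}, $\kappa$ is also the largest number of
vertex-disjoint paths in $G$ from values of $X$ to values of $Y$.

\begin{defn}
{\bf Rank.} A submodel has {\em rank at most $r$} if, for each of its members, the table $p(X=x,Y=y\mid\Lambda)$ has rank at most $r$.
\end{defn}

Rank at most one means that $X\amalg Y\mid\Lambda$. More generally, suppose that $X\amalg Y\mid(Z,\Lambda)$ for a variable $Z$ with $r$
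states, whether observed or hidden. The table is then a sum of at most $r$ tables of rank one, so it has rank at most $r$.

\begin{ex}
A hospital has entrances $a_1,\dots,a_k$ and wards $b_1,\dots,b_k$. There are edges from $w_0$ to each entrance, from each entrance to
each ward, and from each ward to $w_\infty$. Let $X$ and $Y$ be the full cut-variables on $\{w_0\}$ and $\{b_1,\dots,b_k\}$, and let
$\Lambda$ be the set of all routes. The width is $k$. We have $X\amalg Y$ exactly when all the entrances send patients to the wards in
the same proportions, which takes $(k-1)^2$ constraints.
\end{ex}

We shall see how far this number can be reduced by changing the layout between the entrances and the wards, while keeping $k$ disjoint
paths.

One convention applies to all our examples. Where only one edge is described as leaving a position, we double it. We then replace
every edge from $w$ to $w'$ by an edge from $w$ to a new uncoloured position, followed by two parallel edges to $w'$. The new
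probabilities are unconstrained, and none of our counts or independence statements is affected. For generic members of the submodel,
no two positions now have the same distribution of futures. So the examples are CEGs in the strict sense of~\cite{TS}, and their
width cannot be reduced by coalescing positions.

\section{Separation under constraints}

\subsection{Arbitrary constraints}

\begin{thm}\label{any}
Let the cut-variables $X,Y$ have width $\kappa$ given an intrinsic event $\Lambda$. The number of constraints of any submodel of rank
at most $r$ satisfies
$$c\ \ge\ \max\{\kappa-r,\ 2\kappa-3r\}.$$
For all $\kappa\ge r\ge1$ there is an example with equality, in which $X$ and $Y$ are full, $\Lambda$ is the set of all routes, and
$X\amalg Y\mid Z$ for a variable $Z$ with $r$ states.
\end{thm}

The bound applies in particular to the set of all $\pi\in\Pi$ giving rank at most $r$, if this is non-empty. It therefore covers
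smooth constraints as well as polynomial ones. Taking $r=1$ gives a statement in the form of a separation theorem.

\begin{cor}
If $X\amalg Y\mid\Lambda$ in a submodel with $c$ constraints, then $X$ and $Y$ have a separator given $\Lambda$ with at most $(c+3)/2$
elements.
\end{cor}

For $c=0$ and variables which are not constant on $\Lambda$, we recover the need for a cut-vertex. The first constraint can permit a
separator of size two. Each further element costs two more constraints.

The factor of two comes from positivity. If weights of either sign were allowed, one equation could cancel two parallel edges, and
$\kappa-1$ equations could cancel all but one of $\kappa$ disjoint connections. The proof in the appendix removes the disjoint paths
in turn, and at its main step finds a constraint at each end of the path removed.

\bigskip
\noindent{\bf Example 1 continued.} {\it Replace the direct edges by two one-way corridors,
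$$v_1^+\to v_2^+\to\dots\to v_k^+\qquad\hbox{and}\qquad v_{k-1}^-\to\dots\to v_2^-\to v_1^-.$$
The entrance $a_i$ leads to $v_i^+$ and, if $i\ge2$, to $v_{i-1}^-$. Each $v_j^+$ and each $v_j^-$ has an edge to $b_j$. The paths
$a_i\to v_i^+\to b_i$ are disjoint, so the width is still $k$.

For a positive probability vector $(\beta_1,\dots,\beta_k)$, give the edges $a_i\to v_i^+$, $v_j^+\to b_j$ and $v_j^-\to b_j$ the
respective probabilities
$$\beta_i+\dots+\beta_k,\qquad \frac{\beta_j}{\beta_j+\dots+\beta_k},\qquad \frac{\beta_j}{\beta_1+\dots+\beta_j}.$$
The products along the corridors telescope, and a patient from any entrance reaches $b_j$ with probability $\beta_j$. So $X\amalg Y$.
For $k\ge2$ the entrances and corridors contain $(k-1)+(k-1)+(k-2)=3k-4$ binary choices. As $\beta$ varies, their probabilities fill a
set of dimension $k-1$. Hence $c=2k-3$. For $k=1$ we have $c=0$.}

\bigskip
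This layout is the familiar forward--backward scheme for prefix and suffix sums. He, Cai and Zhou~\cite{HCZ} show that its $3n-6$
operations are optimal for combining every $n-1$ of $n$ inputs, by eliminating one input and one output at a time. The last step of
our proof uses a similar elimination. Here, however, the quantity to be bounded is a codimension, and an edge of the graph need not
contribute to it at all.

\subsection{Constraints given by colours}

The constraints on the corridors are not those of a colouring. The next theorem shows that colourings must pay an additional
logarithmic factor.

\begin{thm}\label{col}
Let the full cut-variables $X,Y$ have width $\kappa$ given an intrinsic event $\Lambda$. Suppose that a colouring with $c$ constraints
has rank at most $r$.
\begin{enumerate}
\item[(i)] We always have $c\ge\frac12\kappa\log_2(\kappa/r)$.
\item[(ii)] If the colouring is square-free, then
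$$c\ \ge\ \sum_{i=1}^{\kappa}\big\lceil\log_2\lceil i/r\rceil\big\rceil.$$
\end{enumerate}
For all $\kappa\ge r\ge1$ there is a square-free example with equality in (ii), in which $\Lambda$ is the set of all routes and
$X\amalg Y\mid Z$ for a variable $Z$ with $r$ states.
\end{thm}

For $r=1$ the sum is $\kappa\lceil\log_2\kappa\rceil-2^{\lceil\log_2\kappa\rceil}+1$. The least numbers of constraints which can make
two full cut-variables independent are therefore as follows.
\begin{center}
\begin{tabular}{l|rrrrrrr}
width $\kappa$ & 2&3&4&5&8&16&1024\\ \hline
arbitrary constraints & 1&3&5&7&13&29&2045\\
square-free colourings & 1&3&5&8&17&49&9217
\end{tabular}
\end{center}

Like the necessity proof in~\cite{TS}, our proof pushes probability onto disjoint paths. We then bound the trace of a transition
matrix, as Shi et al.~\cite{Shi} do in showing that exact consensus by pairwise averaging takes about $n\log_2n$ updates. The
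resulting inequality is of the type introduced by Hansel~\cite{Hansel}. The exact count needs a further argument, because one
position in each stage is free of charge.

\begin{ex}\label{tree}
Keep the entrances and wards of Example~1, and let $h=\lceil\log_2k\rceil$. Take a binary tree with leaves $1,\dots,k$, of which
$2^h-k$ have depth $h-1$ and the rest depth $h$. Let $L(t)$ be the set of leaves at or below the node $t$. Create a position $(t,i)$
for each $i\in L(t)$, with $a_i=(\hbox{root},i)$ and $b_i=(i,i)$.

For each child $t'$ of $t$, an edge of colour $t'$ leads from $(t,i)$ to $(t',i)$ if $i\in L(t')$, and to $(t',\min L(t'))$
otherwise. For each non-leaf $t$, the positions $(t,i)$ form a stage. This colouring is square-free.

The first coordinate descends the tree with probabilities which do not depend on the entrance, so $X\amalg Y$. The $k$ paths with
constant second coordinate are disjoint, so the width is $k$. Finally, $\sum_t|L(t)|$ over the $k-1$ non-leaf nodes is the sum of the
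depths of the leaves. By~(\ref{count}),
$$c=kh-(2^h-k)-(k-1)=kh-2^h+1.$$
\end{ex}

The logarithm arises because a colouring equates whole distributions. It disappears if we may equate individual edges, the kind of
constraint mentioned in~\cite{TS}.

\begin{ex}\label{ties}
Let $k=2^h\ge2$, and take the complete binary tree with leaves $1,\dots,k$. Give each non-root node $t$ two positions $u_t$ and $d_t$,
with $d_i=b_i$ at the leaves. From $a_i$ go to $b_i$ with probability $1/k$, and otherwise to $u_i$. If $t$ has height $j$ above the
leaves, go from $u_t$ to $d_{{\rm sibling}(t)}$ with probability $1/(2^{h-j}-1)$, and otherwise to $u_{{\rm parent}(t)}$. (For $j=h-1$
the second edge is absent.) For a non-leaf $t$, go from $d_t$ to $d_{t'}$ with probability $1/2$ for each child $t'$.

By induction on $j$, a patient reaches the $u$-position at height $j$ with probability $1-2^j/k$, and crosses to the sibling there
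with probability $2^j/k$. So every ward is reached with probability $1/k$ from every entrance. Thus $X\amalg Y$, and the width is $k$.

To give one edge at each of $n$ positions the probability $1/m$, split the other edge of one of these positions into $m-1$ parallel
edges. Equate its $m$ edges, and equate the other $n-1$ chosen edges to one of them. This takes $m+n-2$ equalities. We need fewer than
$2k$ equalities for the entrances, fewer than $4k$ for the positions $u_t$, and fewer than $k$ for the positions $d_t$. So fewer than
$7k$ equalities between pairs of edge-probabilities suffice.
\end{ex}

\subsection{Position variables}

The theorem of~\cite{TS} concerns a single pair of position variables. For square-free colourings its necessity part extends as follows.

\begin{thm}\label{pair}
Let $w_1,w_2$ be positions with $w_2\not\preceq w_1$. Suppose that $X(w_1)\amalg X(w_2)$ under a square-free colouring with $c$
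constraints. Then there is a set $N$ of at most $c+1$ positions which meets every route, and whose members $w$ all satisfy
$w\not\preceq w_1$ and $w\preceq w_2$. The number $c+1$ is best possible for every $c\ge0$.
\end{thm}

When $c=0$ the single member of $N$ is a cut-vertex $w$ with $w_1\prec w\preceq w_2$, which is the condition of~\cite{TS}. The proof
begins by noting that the two variables depend on disjoint sets of stages. This is the unconditional case of a theorem of Garrabrant
et al.~\cite{FSM}, and we include the short argument for it. Neither hypothesis on the constraints can be dropped.

\begin{ex}
Let $w_0$ have edges to $w_1$ and to $v_1,\dots,v_n$, the latter with probabilities $\alpha_1,\dots,\alpha_n$. Let $w_1$ lead only to
$v_0$. Let each $v_i$, $0\le i\le n$, lead to $w_2$ with probability $t_i$ and otherwise to $w_\infty$, and let $w_2$ lead to
$w_\infty$. The single constraint $t_0=\sum_{i\ge1}\alpha_it_i/\sum_{i\ge1}\alpha_i$ gives $X(w_1)\amalg X(w_2)$. But a set $N$ as in
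Theorem~\ref{pair} needs $n+1$ members to meet the routes which avoid $w_2$.
\end{ex}

\begin{ex}
Let $w_0$ lead to $v_1$ and $v_2$ with probabilities $t$ and $1-t$. Put $v_1$ and $v_2$ in one stage. Their first edges lead to $w_1$,
and their second edges lead to $w_2$ and to $w_\infty$ respectively. Let $w_1$ lead only to a position $v_3$ in the stage of $w_0$,
which leads to $w_2$ with probability $t$ and otherwise to $w_\infty$. Again $w_2$ leads to $w_\infty$.

Whatever the value of $X(w_1)$, the position $w_2$ is reached with probability $t$, so $X(w_1)\amalg X(w_2)$. Yet no set $N$ as in
Theorem~\ref{pair} meets the route $w_0\to v_2\to w_\infty$. This colouring is not square-free.
\end{ex}

\section{Discussion}

One constraint is enough to make the cut-vertex unnecessary, but the topology of a CEG continues to restrict the independence
statements between its cut-variables. The width can be found by a maximum flow computation, and the number of constraints of a
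colouring is given by~(\ref{count}). Comparing the two can rule out an independence statement without any calculation of
probabilities. It can also show that a hidden variable explaining the dependence needs many states: Theorem~\ref{any} gives
$r\ge(2\kappa-c)/3$. These conditions are necessary ones only, since a submodel with many constraints need not have any additional
independence properties.

Several questions remain. For linear constraints and $\kappa\ge2$, the least cost of independence lies between $2\kappa-3$ and
$3\kappa-4$, the upper bound coming from fixing $\beta$ in the corridor example. We do not know its exact value. For colourings which
repeat a stage along a route, Theorem~\ref{col} leaves a factor of about two undecided. Nor do we know whether part (ii) of that
theorem holds for cut-variables which are not full. Lastly, it would be useful for model selection to have a version of
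Theorem~\ref{any} which bounds the volume of the parameters making $X$ and $Y$ nearly independent.

\section*{Appendix: Proofs}

Given weights $z=(z_e)$ on the edges of an acyclic directed graph, let $z[u,v]$ be the sum, over the directed paths from $u$ to $v$,
of the product of the weights on the path. In particular $z[v,v]=1$, and each vertex counts as reachable from itself.

We use the following facts about semialgebraic sets~\cite[Sections~2.2 and~2.8]{BCR}. Their images under semialgebraic maps are
semialgebraic, and injective maps of this kind preserve dimension. Dimensions add in products, and the dimension of a finite union is
the largest dimension of its members. For non-empty $S\subseteq(0,\infty)^E$ write $\codim S=|E|-\dim S$. It follows that forgetting
$n$ coordinates never increases the codimension of $S$, and lowers it by exactly $n$ if the projection is injective on $S$.

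\begin{lem}\label{net}
Let $G$ be a finite acyclic directed graph with edge set $E$. Let $\mu_1,\dots,\mu_k$ be vertex-disjoint directed paths, possibly of
length zero, with $\mu_i$ running from $a_i$ to $b_i$. Suppose that the matrix $M=(z[a_i,b_j])_{i,j}$ has rank at most $r\ge0$ for all
$z$ in a non-empty semialgebraic set $S\subseteq(0,\infty)^E$. Then
$$\codim S\ \ge\ \phi(k,r):=\max\{k-r,\ 2k-3r\}.$$
\end{lem}

\noindent{\bf Proof of Lemma~\ref{net}:}

\smallskip
\noindent We use induction on the sum of $k$, $|E|$ and the lengths of the paths. The case $k=0$ is trivial, so let $k\ge1$.

Split $S$ into finitely many semialgebraic pieces on each of which every submatrix of $(z[u,v])_{u,v}$ has constant rank, and replace
$S$ by a piece of largest dimension. As $\phi$ decreases in $r$, we may assume that $M$ has rank exactly $r$ on $S$. The diagonal of
$M$ is positive, so $r\ge1$.

At a point of $S$, let $U$ be the row space and $V$ the column space of $M$. Define the column vectors $f_u=(z[a_i,u])_i$ and the row
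vectors $g_v=(z[v,b_j])_j$, and let $\varepsilon_i$ be the $i$th unit row vector. The conditions $f_u\in V$, $g_v\in U$ and
$g_v\in U+\mathbb{R}\varepsilon_i$ are equalities between ranks of submatrices. So each holds everywhere on $S$ or nowhere on $S$.

For an edge $e$ from $u$ to $v$, let $M^e$ be the matrix $M$ computed in $G-e$. Since $G$ is acyclic,
\begin{equation}\label{edge}
M=M^e+z_ef_ug_v,
\end{equation}
and none of $M^e,f_u,g_v$ involves $z_e$.

\smallskip
\noindent{\bf 1.} Suppose that $g_v\in U$ for some edge $e$ from $u$ to $v$. If $e$ is on none of the paths, then the rows of $M^e$
lie in $U$ by~(\ref{edge}), and we apply the induction hypothesis to $G-e$ and the projection of $S$. If $e$ is on $\mu_i$, we replace
$\mu_i$ by its part from $v$ to $b_i$. The rows of the new matrix lie in $U$, and the induction hypothesis applies again. The case
$f_u\in V$ is symmetric. So we may assume that
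\begin{equation}\label{A}
f_u\notin V\ \hbox{ and }\ g_v\notin U\quad\hbox{whenever there is an edge from $u$ to $v$.}
\end{equation}
Now $g_{a_i}$ is a row of $M$ and $f_{b_i}$ is a column of $M$. Hence no edge enters any $a_i$, and no edge leaves any $b_i$. In
particular $g_{b_i}=\varepsilon_i$.

\smallskip
\noindent{\bf 2.} If deleting row $i$ or column $i$ lowers the rank of $M$, discard $\mu_i$. Induction gives
$\codim S\ge\phi(k-1,r-1)\ge\phi(k,r)$. So we may assume that
\begin{equation}\label{B}
\hbox{any $k-1$ rows of $M$ span $U$, and any $k-1$ columns span $V$.}
\end{equation}
No $\mu_i$ then has length zero. Its vertex would be isolated, so that row $i$ would be the only row with a non-zero $i$th entry,
contrary to~(\ref{B}). Also some vertex is reachable from two of the $a_i$. Otherwise $M$ would be diagonal with a positive diagonal,
again contrary to~(\ref{B}).

\smallskip
\noindent{\bf 3.} Fix any $i$, and let $e_i$ be the last edge of $\mu_i$, starting at $u$ say. Only column $i$ of $M$ involves
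$z_{e_i}$. Suppose that two points of $S$ differ in this coordinate alone. They have the same $f_u$, and by~(\ref{B}) the same $V$.
The difference of their $i$th columns lies in $V$, and by~(\ref{edge}) it is a non-zero scalar times $f_u$. This
contradicts~(\ref{A}).

So forgetting $z_{e_i}$ is injective on $S$. Applying the induction hypothesis to $G-e_i$ with $\mu_i$ discarded, we get
$$\codim S\ge1+\phi(k-1,r)\ge k-r.$$
It remains to prove that $\codim S\ge2k-3r$.

\smallskip
\noindent{\bf 4.} Suppose that deleting some two columns $i,j$ lowers the rank of $M$. Forget $z_{e_i}$ as in Step~3, but discard
both $\mu_i$ and $\mu_j$. Then
$$\codim S\ge1+\phi(k-2,r-1)\ge2k-3r.$$
So we may assume that
\begin{equation}\label{Cc}
\hbox{$U$ contains no non-zero combination of two vectors $\varepsilon_i,\varepsilon_j$.}
\end{equation}

\smallskip
\noindent{\bf 5.} Among the vertices reachable from at least two of $a_1,\dots,a_k$, let $v$ be the first in a topological order of
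$G$. Say it is reachable from $a_i$ and $a_j$, where $i\ne j$. No edge enters $a_1,\dots,a_k$, so $v$ is not one of them. By the choice
of $v$, some edge into $v$ starts at a vertex reachable from $a_i$ and from no other $a_l$, and the same is true with $j$ in place of
$i$.

By~(\ref{A}), $g_v\notin U$. If $g_v$ lay in both $U+\mathbb{R}\varepsilon_i$ and $U+\mathbb{R}\varepsilon_j$, the coefficients of
$\varepsilon_i$ and $\varepsilon_j$ would be non-zero, and subtracting the two expressions would contradict~(\ref{Cc}). So after
exchanging $i$ and $j$ if necessary,
\begin{equation}\label{D}
g_v\notin U+\mathbb{R}\varepsilon_i.
\end{equation}
Let $e$ be an edge into $v$ from a vertex $u$ reachable from $a_i$ alone. By~(\ref{D}) we have $v\ne b_i$, so $e\ne e_i$.

We claim that forgetting both $z_e$ and $z_{e_i}$ is injective on $S$. Let $z,\tilde z\in S$ agree in all other coordinates, and use a
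prime to denote deletion of column $i$. The matrix $M'$, the vector $g_v'$ and the number $z[a_i,u]$ do not involve $z_{e_i}$, because
no edge leaves $b_i$. The rows of $M'$ other than row $i$ do not involve $z_e$ either, and by~(\ref{B}) they span $U'$. So $U'$ is the
same at $z$ and at $\tilde z$. By~(\ref{edge}), the $i$th rows of $M'$ at these two points differ by
$$(z_e-\tilde z_e)\,z[a_i,u]\,g_v',$$
and this vector must lie in $U'$. But $z[a_i,u]>0$, and $g_v'\notin U'$ by~(\ref{D}). Hence $z_e=\tilde z_e$, and Step~3 then gives
$z=\tilde z$.

The paths other than $\mu_i$ use neither $e$ nor $e_i$. Their matrix in $G-e-e_i$ is $M$ with row $i$ and column $i$ deleted. By induction,
$$\codim S\ge2+\phi(k-1,r)\ge2k-3r.\eqno\square$$

\bigskip
\noindent{\bf Proof of Theorem~\ref{any}:}

\smallskip
\noindent{\bf 1. The bound.} We first remove the requirement that probabilities sum to one. Take $\pi\in\Pi'$ and a number $h_w>0$ for
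each position $w$, and put $h_{w_\infty}=1$. For an edge $e$ from $w$ to $w'$ let $z_e=\pi_eh_w/h_{w'}$. Summing over paths in $\C$
gives $z[w,w_\infty]=h_w$, so the map $(\pi,h)\mapsto z$ is injective. Since $\dim\Pi$ is the number of edges minus the number of
positions, the image of this map has codimension $c$ in $(0,\infty)^{E(\C)}$. The product of the $z_e$ along a route $\lambda$ is
$h_{w_0}p(\lambda)$.

Next we absorb the parts of the routes lying outside $G$. For an edge $e$ of $\C_\Lambda$ from $w$ to $w'$, put
$$\hat z_e=z[w_0,w]\,z_e\ \hbox{ if }w\in W_a,\qquad \hat z_e=z_e\,z[w',w_\infty]\ \hbox{ if }w\in W_b,$$
with the path sums now taken in $\C_\Lambda$. For all other edges of $\C$ put $\hat z_e=z_e$. The multipliers are positive and involve
only unchanged coordinates, so $z\mapsto\hat z$ is injective. Forget the coordinates of $\hat z$ which are not edges of $G$. We obtain
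a semialgebraic set $S$ with $\codim S\le c$.

Because $\Lambda$ is intrinsic, the path sum in $G$ from a value $x$ to a value $y$ is
$$\hat z[x,y]=h_{w_0}\,p(X=x,Y=y,\Lambda).$$
So this matrix has rank at most $r$ on $S$. Lemma~\ref{net}, applied to $\kappa$ disjoint paths from values of $X$ to values of $Y$,
gives $c\ge\phi(\kappa,r)$.

\smallskip
\noindent{\bf 2. Equality.} Write $\kappa=k_1+\dots+k_r$ with positive parts differing by at most one. Take disjoint copies of the
corridor layout with $k_1,\dots,k_r$ entrances, and give them a common root and sink. Let $X$ and $Y$ be the full cut-variables on
$\{w_0\}$ and on the set of all wards, and let $Z$ record the copy used. The width is $\kappa$, and $X\amalg Y\mid Z$.

The number of constraints is $\sum_j\max\{0,2k_j-3\}$. If $\kappa\le2r$, every part is 1 or 2 and the sum is $\kappa-r$. If
$\kappa\ge2r$, every part is at least 2 and the sum is $2\kappa-3r$. In both cases it equals $\phi(\kappa,r)$.\hfill$\square$

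\bigskip
\noindent{\bf Proof of Theorem~\ref{col}:}

\smallskip
\noindent{\bf 1. A trace inequality.} Take $\kappa$ disjoint paths in $G$, from $x_i$ to $y_i$ say, and remove their first and last
edges. This leaves disjoint paths $\mu_i$ in $\C_\Lambda$, from $a_i$ to $b_i\in W_b$. Let $K=(\pi[a_i,b_j])_{i,j}$, with path sums taken
in $\C_\Lambda$. As $X$ and $Y$ are full, each $x_i$ and each $y_j$ corresponds to a single edge. So $p(X=x_i,Y=y_j,\Lambda)$ is
$K_{ij}$ times a positive factor depending only on $i$ and a positive factor depending only on $j$.

Hence $K$ has rank at most $r$ on the submodel. By continuity of its minors this remains true on the closure of the submodel, where
colours may have probability zero.

The entries of $K$ are non-negative. Its row sums are at most one, since no path meets $W_b$ twice. So its eigenvalues have modulus at
most one, and at most $r$ of them, counted with multiplicity, are non-zero. Throughout the closure of the submodel we therefore have
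\begin{equation}\label{trace}
\sum_{i=1}^{\kappa}\ \prod_{e\in\mu_i}\pi_e\ \le\ \operatorname{trace}K\ \le\ r.
\end{equation}
We say that a path {\em uses} a position if it contains an edge leaving that position, and uses a stage if it uses one of its
positions. We shall also need the inequality $1/m\ge2^{-(m-1)}$ for integers $m\ge1$.

\smallskip
\noindent{\bf 2. Part (i).} Give the uniform distribution to every stage with at least two positions. At an uncoloured position used by
some $\mu_i$, give probability one to the edge of $\mu_i$. This is consistent because the paths are disjoint. Choose the remaining
probabilities arbitrarily.

Let $\ell_i$ be the sum of $m_s-1$ over those positions used by $\mu_i$ whose stage $s$ has $|s|\ge2$. Then~(\ref{trace}) gives
$\sum_i2^{-\ell_i}\le r$, and by convexity $\sum_i\ell_i\ge\kappa\log_2(\kappa/r)$. By disjointness and~(\ref{count}),
$$\sum_i\ell_i\ \le\sum_{s:|s|\ge2}|s|(m_s-1)\ \le\ 2c.$$

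\smallskip
\noindent{\bf 3. Part (ii).} Now each path uses at most one position of each stage. For $I\subseteq\{1,\dots,\kappa\}$ let $n_s(I)$ be
the number of $i\in I$ for which $\mu_i$ uses the stage $s$, and put
$$c(I)=\sum_s\max\{n_s(I)-1,0\}\,(m_s-1).$$
Disjointness gives $n_s(I)\le|s|$, so $c(I)\le c$.

Fix a non-empty $I$. If $n_s(I)=1$, give probability one to the colour taken in $s$ by the one path from $I$ which uses it. Give all
other stages the uniform distribution. For $i\in I$, let $\ell_i$ now be the sum of $m_s-1$ over the stages used by $\mu_i$ which have
$n_s(I)\ge2$. By the definition of $c(I)$,
$$c(I)-c(I\setminus\{i\})=\ell_i.$$
By~(\ref{trace}), $\sum_{i\in I}2^{-\ell_i}\le r$. So $2^{\ell_i}\ge|I|/r$ for some $i\in I$. As $\ell_i$ is a non-negative integer,
$$c(I)\ \ge\ c(I\setminus\{i\})+\big\lceil\log_2\lceil|I|/r\rceil\big\rceil.$$
Starting from $I=\{1,\dots,\kappa\}$ and removing one index at a time proves (ii).

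\smallskip
\noindent{\bf 4. Equality.} Combine $r$ copies of Example~\ref{tree}, with $k_1,\dots,k_r$ entrances, as in the proof of
Theorem~\ref{any}. Different copies have different stages. The $j$th copy has $\sum_{n\le k_j}\lceil\log_2n\rceil$ constraints. The
$k_j$ differ by at most one, so the lists $1,\dots,k_j$ together contain the numbers $\lceil i/r\rceil$, $1\le i\le\kappa$, with the
same multiplicities. The total is therefore the sum in (ii).\hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem~\ref{pair}:}

\smallskip
\noindent{\bf 1.} Draw a colour $\xi_s$ for each stage $s$, independently and according to the probabilities of the stage. From any
vertex, the vector $\xi$ determines a path to $w_\infty$ along the chosen colours. As the colouring is square-free, the path from
$w_0$ equals each route $\lambda$ with probability $p(\lambda)$.

Parametrise each stage by $m_s-1$ of its probabilities. The expectation of a function of $\xi$ is a polynomial of degree at most one in
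the parameters of each stage. It involves the parameters of $s$ if and only if the function depends on $\xi_s$, as we see by
evaluating it where every stage is deterministic.

Fix an edge $e$ leaving $w_1$. Let $F(\xi)$ be the indicator that the route contains $e$, and $H(\xi)$ the indicator that it contains
$w_2$. Independence gives the identity $\mathbb{E}(FH)=\mathbb{E}(F)\,\mathbb{E}(H)$ between non-zero polynomials. Comparing degrees,
no stage affects both $F$ and $H$.

Let $D$ be the set of stages on which $H$ depends. If $D$ is empty then every route contains $w_2$, and we take $N=\{w_2\}$. So assume
that $D$ is non-empty.

\smallskip
\noindent{\bf 2.} Let $H_v(\xi)$ be the indicator that the path from $v$ contains $w_2$. Call $v$ {\em good} if the coordinates outside
$D$ can be fixed so that $H=H_v$ for all values of the coordinates in $D$. Fixing those coordinates does not alter $H$, so $H_v$ then
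depends on every stage in $D$. Hence if $v$ is good, then $v\preceq w_2$, and every stage in $D$ has a position $v'\succeq v$.

The end-vertex of $e$ is good. Indeed, take $\xi$ with $F(\xi)=1$ and vary its coordinates in $D$. The route still contains $e$, and it
cannot meet $w_2$ before traversing $e$, since $w_2\not\preceq w_1$. So every stage in $D$ has a position $v'\succ w_1$. The colouring
is square-free, so no position $w\preceq w_1$ has its stage in $D$.

\smallskip
\noindent{\bf 3.} Every route contains a position whose stage is in $D$. Otherwise, varying the coordinates in $D$ of a vector $\xi$
which gives this route would leave the route unchanged, and $H$ would be constant. Let $N$ consist of the positions which are the first
of this kind on some route. Then $N$ meets every route, and by Step~2 its members satisfy $w\not\preceq w_1$.

Each $w\in N$ is good. To see this, take $\xi$ giving a route on which $w$ is the first such position, and vary the coordinates in
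$D$. The part of the route up to $w$ is unchanged. It does not meet $w_2$ strictly before $w$, because $H$ is not constant. So $H=H_w$
for all these vectors. In particular $w\preceq w_2$.

Choose $w^*\in N$ maximal under $\prec$. As $w^*$ is good, every stage $s\in D$ has a position $v'\succeq w^*$, and by maximality this
position is not in $N\setminus\{w^*\}$. Every member of $N$ has its stage in $D$, and $m_s\ge2$, so
$$|N|-1\ \le\ \sum_{s\in D}(|s|-1)\ \le\ c.$$

\smallskip
\noindent{\bf 4.} For equality, let $w_1=w_0$ lead to positions $v_0,\dots,v_c$ which form one stage with two colours. Edges of the first
colour lead to $w_2$, edges of the second lead to $w_\infty$, and $w_2$ leads to $w_\infty$. This square-free colouring has $c$
constraints and gives $X(w_1)\amalg X(w_2)$. For each $i$ take a route through $v_i$ which avoids $w_2$. These $c+1$ routes share no
position other than $w_1$, so $N$ needs $c+1$ members.\hfill$\square$

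\end{document}
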